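\documentclass[10pt]{article}

\usepackage{amsthm,amsmath,amssymb,natbib}

\def\Var{{\rm Var}\,}
\def\Cov{{\rm Cov}\,}
\def\E{{\rm E}\,}
\def\D{\mathcal{D}}
\def\Lap{\mathcal{L}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A M\"untz Condition for the Optimal Group Sizes\\ in the Grubbs--Weaver Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Grubbs--Weaver method estimates a standard deviation by a weighted sum of the ranges of disjoint subsamples. Sills and Champ (2018) proved that an exponential population obeys a ``rule of fours,'' and proposed a similar analysis for other populations. We ask which rules can occur. No log-concave population has an optimal subsample size below four. Up to finitely many elements, a set of positive integers is the set of optimal sizes of a population of finite variance if and only if its reciprocals have a finite sum, and the population can then be chosen log-concave. Every equality-constrained knapsack problem with distinct positive integer weights is, after rescaling, the partitioning problem of a log-concave population. Two subsample sizes always suffice in the exponential case, but a log-concave sample of size $n$ can require $\log_2 n-O(1)$ different sizes, which is best possible.
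\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations from a distribution $F$ with standard deviation $0<\sigma<\infty$. Write
\[ X_{1:n}\le \cdots\le X_{n:n} \qquad\mbox{and}\qquad R_n=X_{n:n}-X_{1:n} \]
for the order statistics and the range. When $F$ is known up to location and scale, one can estimate $\sigma$ without bias by splitting the sample into subsamples and taking a weighted sum of their ranges. The variance of the estimate depends on how the sample is split.

For a normal population, \citet{GW} found numerically that subsamples of size eight are best. For an exponential population, \citet{SC} wrote the choice of a partition as a knapsack problem and solved it for every $n$. The best size is four, and an optimal partition never uses more than two different sizes. They suggested that other populations could be treated similarly, and reported preliminary calculations favoring eights for the Rayleigh distribution and threes for the $\chi^2$ distribution.

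In each of these examples a single size is preferred. Here we examine how much of this pattern is forced, both in general and among distributions with a log-concave density, a class that contains the normal, exponential and Rayleigh distributions. Within that class the size four cannot be lowered. For large sizes, however, there is great freedom: the knapsack problem can be essentially arbitrary, and infinitely many sizes can tie for first place, provided that their reciprocals have a small enough sum.

Sums of reciprocals are familiar from M\"untz's approximation theorem, which has long been used to show that moments of order statistics determine a distribution; see, e.g., \citet{HS}, and see \citet{P} for the sequences that can be expected ranges. Our necessary condition rests on the same classical principle. The converse is harder, since the quantity to be prescribed is a nonlinear function of the distribution, and it must satisfy a strict inequality at every integer outside the given set. We obtain it by combining Blaschke products, as in the usual proof of M\"untz's theorem \citep[Ch.~15]{R}, with a nonlinear Volterra equation for the quantile function.

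\section{Precise Statement of the Problem}

Throughout, distributions have finite positive variance. Put
\[ d_n=\E R_n,\qquad k_n^2=\Var R_n,\qquad C_n=\frac{d_n^2}{k_n^2}\qquad(n\ge2). \]
(We do not divide $d_n$ and $k_n$ by $\sigma$; this has no effect on $C_n$.) If the subsample sizes form a partition $(n_1,n_2,\dots)$ of $n$ with all parts at least $2$, then the best unbiased weighted sum of the ranges has variance $\sigma^2/\sum_i C_{n_i}$. Such a partition is \emph{optimal} if it maximizes $\sum_i C_{n_i}$. Since $C_m/m$ is the contribution of one observation in a subsample of size $m$, we define the set of \emph{optimal sizes} by
\[ S(F)=\Big\{m\ge2:\ \frac{C_m}{m}\ge\frac{C_n}{n}\mbox{ for all }n\ge2\Big\}. \]
For the exponential distribution $S(F)=\{4\}$ \citep[Lemma 3.1]{SC}. For the uniform distribution $C_n=(n-1)(n+2)/2$, so $S(F)$ is empty. We call $F$ \emph{log-concave} if it has a log-concave density.

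\begin{theorem}[No rule below fours]\label{four}
If $F$ is log-concave, then $C_2/2<C_3/3<C_4/4$. The first inequality holds for every $F$.
\end{theorem}

Our main result is the following.

\begin{theorem}[The M\"untz condition]\label{main}
\mbox{}
\begin{itemize}
\item[(a)] For every $F$, the sum $\sum_{m\in S(F)}1/m$ is finite. If $F$ is log-concave, the sum is less than $9$.
\item[(b)] There is an absolute constant $\tau>0$ such that every set $S$ of positive integers with $\sum_{m\in S}1/m\le\tau$ equals $S(F)$ for some log-concave $F$ with bounded support.
\end{itemize}
Consequently, a set $S$ of positive integers differs from some $S(F)$ in only finitely many elements if and only if $\sum_{m\in S}1/m<\infty$.
\end{theorem}

\begin{example}
There is a log-concave population with a ``rule of squares'': its optimal sizes are exactly the perfect squares beyond some point. There is no ``rule of primes,'' since no $S(F)$ contains all large primes.
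\end{example}

The same construction, with the same $\tau$, controls the optimal partitions. As usual, $\langle m_1^{f_1}m_2^{f_2}\cdots\rangle$ is the partition with $f_i$ parts equal to $m_i$.

\begin{theorem}[Knapsack problems]\label{knap}
Let $w_1,\dots,w_r$ be distinct positive integers, let $v_1,\dots,v_r$ be real numbers, and let $L\ge\tau^{-1}\sum_i1/w_i$ be an integer. There is a log-concave $F$ with the following property. For every positive integer $N$ such that the program
\begin{equation}
\mbox{maximize }\sum_{i=1}^r v_if_i\quad\mbox{subject to}\quad \sum_{i=1}^r w_if_i=N,\quad f_i\in\mathbb Z_{\ge0}\tag{KP}
\end{equation}
is feasible, the optimal partitions of $LN$ are exactly the partitions $\langle (Lw_1)^{f_1}\cdots(Lw_r)^{f_r}\rangle$ in which $(f_1,\dots,f_r)$ solves {\rm(KP)}.
\end{theorem}

\begin{theorem}[The number of sizes]\label{sizes}
Let $\nu_F(n)$ be the least number of distinct part sizes in an optimal partition of $n\ge2$.
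\begin{itemize}
\item[(a)] For every $F$, $\nu_F(n)\le\log_2(n+1)$.
\item[(b)] For every $n$ there is a log-concave $F$ with $\nu_F(n)\ge\log_2n-c$, where $c$ is an absolute constant.
\item[(c)] There is a single log-concave $F$ with $\limsup_{n\to\infty}\nu_F(n)/\log_2n=1$.
\end{itemize}
\end{theorem}

Part (a) is the pigeonhole bound of \citet{ES} for integer programs. It is included to show that (b) and (c) are sharp.

\begin{remark}
We use four standard facts. The first two are in the survey of \citet{SW}, the third is due to \citet{KPB}, and the fourth is in \citet[Lemma 5.5]{LV}.
\begin{itemize}
\item[(L1)] A nonzero linear functional of a random vector with a log-concave density is log-concave. If $F$ has a log-concave density, then $\log F$ and $\log(1-F)$ are concave.
\item[(L2)] Let $Q=F^{-1}$ be the quantile function. Then $F$ is log-concave if and only if $Q$ has a derivative $q$ on $(0,1)$ such that $1/q$ is positive and concave.
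\item[(L3)] A nonnegative log-concave random variable $Y$ has $\Var Y\le(\E Y)^2$.
\item[(L4)] A log-concave density with variance $1$ is bounded by $1$.
\end{itemize}
\end{remark}

\section{Proof of Theorem~\ref{four}}

\subsection{Twos against threes}

Write $|X_i-X_j|-d_2=g(X_i)+g(X_j)+h(X_i,X_j)$ for the orthogonal decomposition of \citet{H}. With $I_i(x)=\mathbf 1\{X_i\le x\}$ we have $|X_i-X_j|=\int(I_i+I_j-2I_iI_j)\,dx$. Hence $h(X_i,X_j)=-2\int(I_i-F)(I_j-F)\,dx$, and $\E h^2=4J$, where
\[ J=\iint\big(F(\min(x,y))-F(x)F(y)\big)^2\,dx\,dy>0. \]
Since $R_3=\frac12\sum_{i<j\le3}|X_i-X_j|$, we obtain $d_3=\frac32d_2$, $k_2^2=2\E g^2+4J$ and $k_3^2=3\E g^2+3J$. Therefore
\begin{equation}\label{gap}
\frac2{C_2}-\frac3{C_3}=\frac{4J}{d_2^2}>0.
\end{equation}

\subsection{Threes against fours}

Let $F$ be log-concave, scaled so that $d_4=1$. For $i=1,2,3$ put $D_i=X_{i+1:4}-X_{i:4}$, $e_i=\E D_i$, $v_i=\Var D_i$ and $c_{ij}=\Cov(D_i,D_j)$. Also put
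\[ t=e_1+e_3=1-e_2,\qquad \Delta=e_1-e_3,\qquad \Omega=-(c_{12}+c_{13}+c_{23}). \]

\begin{lemma}\label{spacings}
We have
\begin{itemize}
\item[(i)] $v_i\le e_i^2$, and $c_{ij}\le0$ for $i<j$;
\item[(ii)] $t\ge2/3$;
\item[(iii)] $v_2\ge\frac23e_2^2$;
\item[(iv)] $v_2-\Omega=t^2/8-e_2^2/3+\Delta^2/4$.
\end{itemize}
\end{lemma}

Negative dependence of the kind in (i) is known; compare \citet{LHL}.

\begin{proof}
(i) The order statistics have a log-concave joint density, so (L1) and (L3) give $v_i\le e_i^2$. Given $X_{i+1:4}$, the spacings $D_i$ and $D_j$ are independent. Moreover,
\begin{align*}
\Pr(D_i>y\mid X_{i+1:4}=x)&=\Big(\frac{F(x-y)}{F(x)}\Big)^i,\\
\Pr(D_j>y\mid X_{j:4}=x)&=\Big(\frac{1-F(x+y)}{1-F(x)}\Big)^{4-j}.
\end{align*}
By (L1) the first is nondecreasing in $x$ and the second is nonincreasing. Since $X_{j:4}$ is stochastically increasing in $X_{i+1:4}$, the conditional means of $D_i$ and $D_j$ given $X_{i+1:4}$ are oppositely monotone. Thus $c_{ij}\le0$.

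(ii) We have $e_i=\binom4i\int_0^1u^i(1-u)^{4-i}q(u)\,du$. With $w=u(1-u)$, this gives
\[ t-2e_2=4\int_0^{1/2}w(1-5w)\big(q(u)+q(1-u)\big)\,du. \]
On $(0,1/2)$ the factor $w(1-5w)$ has integral zero and changes sign once, from positive to negative. By (L2), $q$ is convex, so $q(u)+q(1-u)$ is nonincreasing there. Hence $t\ge2e_2=2-2t$.

(iii) Let $G(w)=\int_w^1(1-u)^2q(u)\,du$. Tonelli's theorem gives $e_2=12\int_0^1wG(w)\,dw$ and
\[ \E D_2^2=12\iint_{u<v}u^2(1-v)^2q(u)q(v)\,du\,dv=12\int_0^1\frac{wG(w)^2}{(1-w)^3}\,dw. \]
As $\int_0^1w(1-w)^3\,dw=1/20$, the Cauchy--Schwarz inequality yields $e_2^2\le\frac35\E D_2^2$.

(iv) Averaging over the three ways of pairing four order statistics, we find
\[ d_2^2=\E\big(|X_1-X_2|\,|X_3-X_4|\big)=\tfrac23\,\E\big[(D_1+D_2)(D_2+D_3)\big]. \]
Also $d_2=(3t+4e_2)/6$. Thus
\[ v_2-\Omega=\Cov(D_1+D_2,D_2+D_3)=\frac{(3t+4e_2)^2}{24}-(e_1+e_2)(e_2+e_3), \]
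which simplifies to (iv).
\end{proof}

Delete one of the four observations at random. The remaining range is $R_4-D_1$, $R_4-D_3$ or $R_4$, with probabilities $\frac14,\frac14,\frac12$. Hence $d_3=1-t/4$ and
\[ k_3^2=\Var\big(D_2+\tfrac34(D_1+D_3)\big)+\tfrac1{16}\E(D_1+D_3)^2+\tfrac18\E(D_1-D_3)^2. \]
We must show that $H=k_3^2-\mu k_4^2$ is positive, where $\mu=\frac43d_3^2=(4-t)^2/12$. By (ii), $3/4<\mu<1$. Expanding and applying (i),
\begin{align*}
H&=(\tfrac34-\mu)(v_1+v_3)+(1-\mu)v_2+(2\mu-\tfrac32)\Omega-\tfrac12c_{13}+\tfrac1{16}t^2+\tfrac18\Delta^2\\
&\ge\tfrac12(\tfrac78-\mu)t^2+(1-\mu)(v_2+\tfrac12\Delta^2)+(2\mu-\tfrac32)\Omega.
\end{align*}
This is positive if $\mu\le7/8$. Otherwise $t<0.76$ and $2\mu-\frac32\ge2(1-\mu)$. By (iv) and (iii),
\[ v_2+\tfrac12\Delta^2+2\Omega=3v_2+\tfrac23e_2^2-\tfrac14t^2\ge\tfrac83(1-t)^2-\tfrac14t^2. \]
Substituting this bound and the value of $\mu$ gives
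\[ H\ge\frac{1-t}{144}\,\big(35t^3-309t^2+384t-128\big). \]
The cubic is concave on $[0,1]$. Its values at $2/3$ and $0.76$ are $28/27$ and $0.72576$, so it is positive between these points. \qed

\section{Proof of Theorem~\ref{main}}

We first prove (a). We then express the moments of the range as Laplace transforms, and deduce (b) from a key lemma that lets us prescribe $C_m$ on a sparse set.

\subsection{The bound on the sum of reciprocals}

Assume that $\sigma=1$ and that $S(F)$ is not empty, and let $g=\min_n n/C_n$. For $0\le u\le v\le1$ and $\Re z>3/2$, put
\begin{align*}
P_z(u,v)&=1-(1-u)^z-v^z+(v-u)^z\\
&=z(z-1)\,u(1-v)\int_0^1\!\!\int_0^1\big(1-ux-(1-v)y\big)^{z-2}\,dx\,dy.
\end{align*}
The integrand has modulus at most $(1-\max(x,y))^{-1/2}$, whose integral is $8/3$. Since $P_2(u,v)=2u(1-v)$, we get $|P_z|\le\frac43|z|^2P_2$. Therefore
\[ M_1(z)=\int P_z(F(x),F(x))\,dx,\qquad M_2(z)=2\iint_{x<y}P_z(F(x),F(y))\,dx\,dy \]
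are analytic for $\Re z>3/2$. For $x\le y$ we have $P_n(F(x),F(y))=\Pr(X_{1:n}\le x,\ X_{n:n}>y)$, so $M_1(n)=d_n$ and $M_2(n)=\E R_n^2$. The function
\[ Z(z)=M_2(z)-(1+g/z)M_1(z)^2 \]
thus satisfies $Z(n)=(d_n^2/n)(n/C_n-g)$. It vanishes on $S(F)$, and $Z(2)\ge2J$ by \eqref{gap}. Using $d_2^2+k_2^2=2$ and $g\le2k_2^2/d_2^2$, we also have
\[ |Z(z)|\le\tfrac83|z|^2+\tfrac{16}9|z|^4\big(d_2^2+\tfrac43k_2^2\big)\le\tfrac{160}{27}|z|^4<6|z|^4. \]

By Schwarz's lemma, an analytic function bounded by $1$ on $\Re z>3/2$ and vanishing at $m$ remains bounded by $1$ after division by $(z-m)/(z+m-3)$. Applying this repeatedly to $Z(z)/(6z^4)$ and setting $z=2$, we obtain
\[ \frac J{48}\le\prod_{m\in S(F)}\frac{m-2}{m-1}\le\exp\Big(-\sum_{m\in S(F)}\frac1m\Big). \]
So the sum is finite. If $F$ is log-concave, then $q\ge1$ by (L4), whence
\[ J\ge\int_0^1\!\!\int_0^1(\min(u,v)-uv)^2\,du\,dv=\frac1{90}. \]
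The sum is then at most $\log4320<9$. This proves (a).

\subsection{Reformulation as a Volterra equation}

From now on let
\[ \gamma=1-\frac\pi4,\qquad \rho=\frac1\gamma,\qquad \Phi(n)=k_n^2-\frac{\gamma d_n^2}{n}=d_n^2\Big(\frac1{C_n}-\frac\gamma n\Big). \]
For functions on $(0,\infty)$, write $\Lap f(z)=\int_0^\infty e^{-zs}f(s)\,ds$, $(f*g)(s)=\int_0^sf(t)g(s-t)\,dt$ and $\|f\|_*=\int_0^\infty e^{-s}|f(s)|\,ds$. Note that $\|f*g\|_*\le\|f\|_*\|g\|_*$.

Suppose that $Q(u)=\int_0^uq$, with $q>0$ and $W=Q(1)<\infty$. Define
\begin{gather*}
a(s)=e^{-s}q(1-e^{-s}),\qquad b(s)=e^{-s}q(e^{-s}),\qquad r=a+b,\\
j(s)=e^{-s}\int_0^sa(t)\,q(1-e^{-t}+e^{-s})\,dt.
\end{gather*}
Write $R_n=W-U-V$, where $U=X_{1:n}$ and $V=W-X_{n:n}$. From $\Pr(U>Q(u))=(1-u)^n$ we get $\E U=\Lap a(n)$ and $\E U^2=\Lap[2a\cdot(1*a)](n)$. The same formulas hold for $V$, with $b$ in place of $a$. The substitution $u=1-e^{-t}$, $v-u=e^{-s}$ gives
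\[ \E UV=\iint_{u<v}(v-u)^nq(u)q(v)\,du\,dv=\Lap j(n). \]
Hence $\Phi(n)=\Lap\psi(n)$, where
\begin{equation}\label{psi}
\psi=2a\cdot(1*a)+2b\cdot(1*b)+2j-r*r-\gamma\big(W^2-2W(1*r)+1*r*r\big).
\end{equation}

We shall perturb the triangular distribution $F_0(x)=x^2/4$ on $[0,2]$, for which $q(u)=u^{-1/2}$. Denote its functions by $\Phi_0$ and $\psi_0$.

\begin{lemma}\label{base}
There is a constant $c_0>0$ such that $\Phi_0(n)\ge c_0(1+n)^{-2}$ for all $n\ge2$.
\end{lemma}

\begin{proof}
Under $F_0$, the ratio $Y=X_{1:n}/X_{n:n}$ is independent of $X_{n:n}$, and $Y^2$ has the beta$(1,n-1)$ distribution. Put $y=\E Y=\Gamma(\frac32)\Gamma(n)/\Gamma(n+\frac12)$. Since $R_n=X_{n:n}(1-Y)$,
\[ \frac n{C_n}\ge\frac{n\Var Y}{(1-y)^2}=\frac{1-ny^2}{(1-y)^2}. \]
For $n=2$ the right side is $1$, which exceeds $\gamma$. Log-convexity of $\Gamma$ gives $(n-\frac12)y^2\le\pi/4\le ny^2$. For $n\ge3$ we have $y\le8/15$, and so
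\[ \frac n{C_n}-\gamma\ge\frac{y\big(2\gamma-(\gamma+\frac12)y\big)}{(1-y)^2}\ge\frac y{25}\ge\frac1{50}\sqrt{\frac\pi n}. \]
Now multiply by $d_n^2/n\ge d_2^2/n$.
\end{proof}

Let $0<\delta\le1/4$ and $\D=s\,d/ds$. Let $\mathcal X$ be the Banach algebra of real $C^2$ functions on $(0,2\delta]$ for which
\[ \|f\|=\sup|f|+\sup|\D f|+\tfrac12\sup|\D^2f|<\infty. \]
Let $\mathcal B$ be the set of $\varphi\in\mathcal X$ that vanish on $[3\delta/2,2\delta]$ and satisfy $\|\varphi\|\le\sqrt\delta$. Extend each $\varphi\in\mathcal B$ by zero to $(0,\infty)$, and let $F_\varphi$ be the distribution with
\[ q(u)=u^{-1/2}\big(1+\varphi(-\log(1-u))\big). \]
We write $\psi_\varphi$, $\Phi_\varphi$ and $d_n(\varphi)$ accordingly. Observe that $d_n(\varphi)\le W\le3$. Fix a smooth function $\chi_1$ equal to $1$ on $[0,1]$ and to $0$ on $[3/2,\infty)$, and put $\chi(s)=\chi_1(s/\delta)$. Finally, define
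\[ \Lambda f(s)=4f(s)-2\int_0^1t^{-1/2}\big((1-t)^{-1/2}-1\big)f(st)\,dt. \]
The dilations $f(s)\mapsto f(st)$, $0<t\le1$, commute with $\D$ and so do not increase the norm. Thus $\|\Lambda f-4f\|\le2(\pi-2)\|f\|$. Since $2(\pi-2)<4$, the operator $\Lambda$ is invertible on $\mathcal X$, and $\|\Lambda^{-1}\|\le1/(8-2\pi)$.

\begin{lemma}\label{volterra}
If $\delta$ is small enough, the following hold for $\varphi,\tilde\varphi\in\mathcal B$.
\begin{itemize}
\item[(i)] $F_\varphi$ is log-concave.
\item[(ii)] On $[0,2\delta]$, $\psi_0$ is a smooth function of $\sqrt s$ that vanishes at $0$.
\item[(iii)] On $(0,2\delta]$ we have $\psi_\varphi=\psi_0+\Lambda\varphi+\mathcal N(\varphi)$, where $\mathcal N(0)=0$ and the map $\varphi\mapsto\chi\Lambda^{-1}\mathcal N(\varphi)$ from $\mathcal B$ to $\mathcal X$ has Lipschitz constant at most $1/4$.
\item[(iv)] Both $\|\psi_\varphi-\psi_{\tilde\varphi}\|_*$ and $\sup_n|d_n(\varphi)^2-d_n(\tilde\varphi)^2|$ are $O(\|\varphi-\tilde\varphi\|)$, and $\|\psi_0\|_*<\infty$.
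\end{itemize}
\end{lemma}

\begin{proof}
The implied constants in this proof do not depend on $\delta$.

(i) Write $1/q=\sqrt u\,y$, where $y=1/(1+\varphi)\ge2/3$. Then
\[ u^2(1/q)''=\sqrt u\,\Big[\Big(u\frac d{du}\Big)^2y-\frac y4\Big]. \]
Since $u\,d/du=s^{-1}(e^s-1)\D$, the first term in brackets is $O(\sqrt\delta)$. So $1/q$ is concave for small $\delta$, and (L2) applies.

(ii) and (iii) Let $s\le2\delta$. The function $q$ is altered only on $(0,1/2)$, and $e^{-s}>1/2$. Hence $b(s)=e^{-s/2}$, and the factor $q$ in the definition of $j$ is unaltered. Also $a=s^{-1/2}(1+h)$, where
\[ h=\varphi+(\alpha-1)(1+\varphi),\qquad \alpha(s)=e^{-s}\Big(\frac s{1-e^{-s}}\Big)^{1/2}. \]
The function $\alpha$ is smooth with $\alpha(0)=1$, so $\|\alpha-1\|=O(\delta)$. For $p,p'\ge1/2$,
\begin{equation}\label{conv}
(s^{p-1}f)*(s^{p'-1}g)=s^{p+p'-1}\int_0^1t^{p-1}(1-t)^{p'-1}f(st)\,g(s(1-t))\,dt.
\end{equation}
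The integral here has norm at most $\pi\|f\|\|g\|$, and it is smooth on $[0,2\delta]$ if $f$ and $g$ are. Using \eqref{conv} we find
\begin{equation}\label{principal}
2a\cdot(1*a)-a*a=4-\pi+\Lambda h+\Pi(h),
\end{equation}
where
\[ \Pi(h)(s)=2h(s)\int_0^1\frac{h(st)}{\sqrt t}\,dt-\int_0^1\frac{h(st)\,h(s(1-t))}{\sqrt{t(1-t)}}\,dt. \]
Since $\|h\|=O(\sqrt\delta)$, the maps $\varphi\mapsto\Lambda h-\Lambda\varphi$ and $\varphi\mapsto\Pi(h)$ have Lipschitz constants $O(\sqrt\delta)$ on $\mathcal B$. So does $\varphi\mapsto W^2$, because $W=2+\int_0^{2\delta}s^{-1/2}\alpha\varphi\,ds$.

Apart from \eqref{principal} and $-\gamma W^2$, the right side of \eqref{psi} is a finite sum of terms $s^pA(\varphi)$ with $p\ge1/2$. In each of them $A:\mathcal B\to\mathcal X$ has Lipschitz constant $O(1)$, and $A(0)$ is smooth. For the convolutions this follows from \eqref{conv}. For $j$ it follows from
\[ j(s)=s^{1/2}\int_0^1t^{-1/2}(1+h(st))\,\frac{e^{-s}}{(1-e^{-st}+e^{-s})^{1/2}}\,dt, \]
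whose last factor is smooth on $[0,1/2]\times[0,1]$. As $\|s^p\|=O(\sqrt\delta)$, the map $\mathcal N$ has Lipschitz constant $O(\sqrt\delta)$. The norms $\|\chi\|$ and $\|\Lambda^{-1}\|$ are bounded independently of $\delta$, so (iii) follows. Taking $\varphi=0$ gives (ii), since $\psi_0(0)=4-\pi-4\gamma=0$.

(iv) The quantities $a$, $b$, $W$ and $d_n$ are linear in $q$, with $L^1$ norm or absolute value at most $\int_0^1|q|$. The functions $a\cdot(1*a)$, $b\cdot(1*b)$ and $j$ come from bilinear maps of $L^1\times L^1$ into $L^1$ of norm at most $1$. The claim now follows from \eqref{psi}, because $\|1\|_*=1$ and $\int_0^1|q-\tilde q|\le2\|\varphi-\tilde\varphi\|$.
\end{proof}

We fix such a $\delta$ for the rest of the paper.

\subsection{Statement and proof of the key lemma}

\begin{lemma}\label{key}
There are absolute constants $\tau,\eta\in(0,1/2]$ with the following property. Let $S$ be a set of positive integers with $\sum_{m\in S}1/m\le\tau$, and let $\ell_m$ $(m\in S)$ be real numbers with $|\ell_m|\le e^{-m}$. Then some log-concave $F$ with bounded support satisfies
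\[ C_m=\rho m-\ell_m\quad(m\in S),\qquad C_n\le\rho n-\eta e^{-n}\quad(n\notin S,\ n\ge2). \]
\end{lemma}

\begin{remark}
We would like to multiply $\Phi_0$ by a nonnegative function whose zeros are the points of $S$. Lemma~\ref{volterra} lets us prescribe $\psi$ only on $(0,\delta]$, which leaves an error of order $e^{-\delta n}$ in $\Phi(n)$. When $S$ is sparse, this error can be cancelled on $S$ and is too small to matter elsewhere.
\end{remark}

\begin{proof}[Proof of Lemma~\ref{key}]
Implied constants are absolute; in particular they do not depend on $\tau$, $S$ or the $\ell_m$. Let
\[ B(z)=\prod_{m\in S}\frac{m-z}{m+z}, \]
and let $B_m$ be this product with the factor for $m$ omitted. Put
\[ K(z)=\frac{B(z)^2}{(1+\tau z)^4},\qquad K_m(z)=\frac{B_m(z)^2}{(1+z)^6}. \]

\emph{Step 1: Lower bounds at the integers.} For every positive integer $n$,
\[ \sum_{m\in S,\ m\ne n}\log\frac{m+n}{|m-n|}\le9\sqrt\tau\,n. \]
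Indeed, a term with $m\ge2n$ is at most $4n/m$, so these terms contribute at most $4\tau n$. There are at most $2\tau n$ other terms, and the sum of their squares is at most
\[ 2\sum_{i=1}^n\log^2\frac{3n}i\le2n\int_0^1\log^2\frac3x\,dx<11n. \]
By the Cauchy--Schwarz inequality they contribute at most $5\sqrt\tau\,n$. Requiring $18\sqrt\tau\le\delta/2$, we obtain
\begin{equation}\label{lower}
B(n)^2\ge e^{-\delta n/2}\quad(n\notin S),\qquad B_m(m)^2\ge e^{-\delta m/2}\quad(m\in S).
\end{equation}

\emph{Step 2: Inverting the transforms.} We have $|B_m|\le1$ for $\Re z\ge0$. Laplace inversion along the imaginary axis gives $K_m=\Lap\beta_m$, where $\beta_m$ is a real $C^2$ function and $\beta_m,\beta_m',\beta_m''$ are $O(1)$. Thus
\begin{equation}\label{beta}
\|\beta_m\|+\|\beta_m\|_*=O(1).
\end{equation}

The zeros $\mu=\tau m$ of $B(w/\tau)$ satisfy $\sum1/\mu\le1$. For $\Re w\ge-1/2$ we have $|\mu-w|/|\mu+w|\le1+2/\mu$, and hence $|K(w/\tau)|\le e^4|1+w|^{-4}$. Inverting along $\Re w=-1/2$ and rescaling, we get $K=\Lap\kappa$ for a real $C^2$ function $\kappa$ with
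\[ \kappa^{(i)}(s)=O\big(\tau^{-i-1}e^{-s/(2\tau)}\big)\qquad(i=0,1,2). \]
Put $\kappa_1=(s\kappa)'$ and $\kappa_2=(s\kappa_1)'$. The functions $\kappa,\kappa_1,\kappa_2$ are $O(\tau^{-1}e^{-s/(3\tau)})$, and their integrals are $1,0,0$ respectively.

We claim that $\omega=\psi_0*\kappa-\psi_0$ satisfies
\begin{equation}\label{omega}
\|\omega\|+\|\omega\|_*\le\varepsilon(\tau),
\end{equation}
where $\varepsilon(\tau)$ does not depend on $S$ and tends to $0$ with $\tau$. For $\|\cdot\|_*$ this follows from the continuity of translation in $L^1$. For $\|\cdot\|$, differentiate $(\psi_0*\kappa)(s)=s\int_0^1\psi_0(s(1-t))\kappa(st)\,dt$ to get
\begin{align*}
\D(\psi_0*\kappa)&=(\D\psi_0)*\kappa+\psi_0*\kappa_1,\\
\D^2(\psi_0*\kappa)&=(\D^2\psi_0)*\kappa+2(\D\psi_0)*\kappa_1+\psi_0*\kappa_2.
\end{align*}
By Lemma~\ref{volterra}(ii), each of the functions $f=\psi_0,\D\psi_0,\D^2\psi_0$, extended by zero to the left, is bounded and uniformly continuous on $(-\infty,2\delta]$. So $f*\kappa-f$, $f*\kappa_1$ and $f*\kappa_2$ tend to $0$ with $\tau$, uniformly on $(0,2\delta]$ and uniformly in $S$. This proves \eqref{omega}.

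\emph{Step 3: A fixed point.} Consider real sequences $c=(c_m)_{m\in S}$ with finite norm $|c|=\sum m^2|c_m|$. For such $c$ and for $\varphi\in\mathcal B$, put
\[ g_c=\omega+\sum_{m\in S}c_m\beta_m,\qquad \mathcal E_n(\varphi,c)=\int_\delta^\infty e^{-ns}(\psi_\varphi-\psi_0-g_c)\,ds. \]
By \eqref{beta}, \eqref{omega} and Lemma~\ref{volterra}(iv), $\mathcal E_n$ has Lipschitz constant $O(e^{-\delta n})$ in both arguments, and
\begin{equation}\label{error}
\mathcal E_n(\varphi,c)=O\big(e^{-\delta n}(\varepsilon(\tau)+\|\varphi\|+|c|)\big).
\end{equation}
Let $x_m=1/(\rho m-\ell_m)-\gamma/m$, so that $|x_m|\le e^{-m}$. Define $T=(T_1,T_2)$ by
\[ T_1(\varphi,c)=\chi\Lambda^{-1}\big(g_c-\mathcal N(\varphi)\big),\qquad
T_2(\varphi,c)_m=\frac{x_md_m(\varphi)^2-\mathcal E_m(\varphi,c)}{K_m(m)}. \]
The map $T_1$ has Lipschitz constant at most $1/4$ in $\varphi$ and at most $M$ in $c$, for an absolute constant $M\ge1$. Also $\|T_1(0,0)\|=O(\varepsilon(\tau))$. Every element of $S$ is at least $1/\tau$. So by \eqref{lower}, both $|T_2(0,0)|$ and the Lipschitz constant of $T_2$ are $O(\theta(\tau))$, where
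\[ \theta(\tau)=\sum_{m\ge1/\tau}m^2(1+m)^6e^{-\delta m/2}\longrightarrow0\quad\mbox{as }\tau\to0. \]
Give the pairs $(\varphi,c)$ the norm $\|\varphi\|+4M|c|$. For small $\tau$, the map $T$ has Lipschitz constant at most $1/2$, and $T(0,0)$ has norm at most $\sqrt\delta/2$. Then $T$ maps the closed set of pairs of norm at most $\sqrt\delta$ with $\varphi\in\mathcal B$ into itself. It therefore has a fixed point $(\varphi,c)$, and
\begin{equation}\label{small}
\|\varphi\|+|c|=O(\varepsilon(\tau)+\theta(\tau)).
\end{equation}

\emph{Step 4: Verification.} Take $F=F_\varphi$, which is log-concave by Lemma~\ref{volterra}(i). On $(0,\delta]$ we have $\chi=1$, and the values of $\Lambda f$ there depend only on the values of $f$ there. Hence $\Lambda\varphi=g_c-\mathcal N(\varphi)$ on $(0,\delta]$, that is, $\psi_\varphi=\psi_0+g_c$ on $(0,\delta]$. Taking Laplace transforms,
\begin{equation}\label{final}
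\Phi_\varphi(n)=\Phi_0(n)K(n)+\sum_{m\in S}c_mK_m(n)+\mathcal E_n(\varphi,c).
\end{equation}
For $n=m\in S$ the right side reduces to $c_mK_m(m)+\mathcal E_m(\varphi,c)=x_md_m(\varphi)^2$. Thus $1/C_m=\gamma/m+x_m$, which says that $C_m=\rho m-\ell_m$.

Now let $n\ge2$ lie outside $S$, and put $G_n=B(n)^2(1+n)^{-6}$. Lemma~\ref{base} gives $\Phi_0(n)K(n)\ge c_0G_n$. Next,
\[ 0\le K_m(n)=\Big(\frac{m+n}{m-n}\Big)^2G_n\le(2m+1)^2G_n\le9m^2G_n. \]
Finally, $e^{-\delta n}=O(G_n)$ by \eqref{lower}. Inserting these bounds, \eqref{error} and \eqref{small} into \eqref{final}, we obtain
\[ \Phi_\varphi(n)\ge\big(c_0-O(\varepsilon(\tau)+\theta(\tau))\big)G_n\ge\tfrac12c_0G_n \]
once $\tau$ is small enough. Since $d_n\le3$, it follows that $1/C_n\ge\gamma/n+\eta e^{-n}$ for an absolute $\eta\in(0,1/2]$. For positive $x,y$ with $x+y\le1$ we have $1/(x+y)\le1/x-y$. Hence $C_n\le\rho n-\eta e^{-n}$.
\end{proof}

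For nonempty $S$, part (b) of Theorem~\ref{main} is the case $\ell_m=0$ of Lemma~\ref{key}. For empty $S$, take the uniform distribution. The last assertion of the theorem follows because a convergent series has a tail with sum at most $\tau$. \qed

\section{Proofs of Theorems~\ref{knap} and~\ref{sizes}}

\subsection{Realizing (KP)}

Adding a multiple of $(w_i)$ to $(v_i)$ does not change the solutions of (KP). So we may assume that $\max_iv_i/w_i=L$, and that the maximum is attained at $i=1$. Put $y_i=Lw_i-v_i$. Then $y_i\ge0$ and $y_1=0$, and (KP) amounts to minimizing $\sum y_if_i$. We can always exchange $w_1$ copies of item $i$ for $w_i$ copies of item $1$. Hence, whenever (KP) is feasible, the minimum is at most $Y=w_1\sum_iy_i$.

Choose $\epsilon>0$ so small that $\epsilon Y<\eta e^{-Y}$ and $\epsilon|v_i|\le e^{-Lw_i}$ for all $i$. Apply Lemma~\ref{key} with $S=\{Lw_1,\dots,Lw_r\}$ and $\ell_{Lw_i}=-\epsilon v_i$. Assign to a part $n$ the cost $(\rho+\epsilon)n-C_n$, so that the optimal partitions are those of least total cost. The part $Lw_i$ costs $\epsilon y_i$. Any other part $n$ costs at least $\epsilon n+\eta e^{-n}$, which exceeds $\epsilon Y$. So an optimal partition of $LN$ uses only parts in $S$, and on such partitions the two problems coincide. \qed

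\subsection{Counting the sizes}

(a) Take an optimal partition with $\nu=\nu_F(n)$ distinct sizes. If $2^\nu>n+1$, then two different sets of these sizes have the same sum, and we may take the sets disjoint. One copy of either set can be exchanged for one copy of the other. By optimality, neither exchange alters $\sum C_{n_i}$. Repeating one of them until a size disappears contradicts the choice of $\nu$.

(b) Let $A=\lceil2/\tau\rceil$. We may assume that $n\ge A$. Put $k=\lfloor\log_2(n/A+1)\rfloor$ and
\[ w_i=2^{i-1}A\quad(1\le i<k),\qquad w_k=n-(2^{k-1}-1)A\ge2^{k-1}A. \]
Then $\sum w_i=n$ and $\sum1/w_i\le\tau$, and each $w_i$ exceeds the sum of its predecessors. Apply Theorem~\ref{knap} with $L=1$, $N=n$ and $v_i=(n+1)^i$. A solution of (KP) maximizes $f_k$, then $f_{k-1}$, and so on, so the only solution is $f_1=\dots=f_k=1$. Thus $\nu_F(n)=k\ge\log_2n-\log_2(2A)$.

(c) Let $m_i=2^iA$ and $S=\{m_i:i\ge1\}$. For $j\ge1$, let $I_j$ be the set of integers $i$ with $j!\le i<(j+1)!$, and put $N_j=\sum_{i\in I_j}m_i$. Apply Lemma~\ref{key} with
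\[ \ell_{m_i}=\epsilon_j=\eta e^{-N_j}/N_j\qquad(i\in I_j), \]
and assign to a part $n$ the positive cost $\rho n-C_n$. The partition of $N_j$ into the parts $m_i$, $i\in I_j$, costs $|I_j|\epsilon_j<\eta e^{-N_j}$. A partition of $N_j$ with a part outside $S$ costs at least $\eta e^{-N_j}$. Any other partition into parts from $S$ has more than $|I_j|$ parts, because the binary expansion is the unique shortest representation of an integer as a sum of powers of two. Each of those parts is less than $m_{(j+1)!}$, and so costs at least $\epsilon_j$. Therefore $\nu_F(N_j)=|I_j|=j\cdot j!$, while $\log_2N_j\le(j+1)!+\log_2A$. Together with (a), this proves (c). \qed

\section{Conclusion}

Among log-concave populations, the exponential distribution has the smallest possible optimal size. The simplicity of its optimal partitions, however, is not a consequence of log-concavity. Small perturbations of a triangular density already produce arbitrary knapsack problems, and optimal partitions with as many distinct parts as integer programming allows, up to an additive constant.

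These examples concern exact optimality, as does the theorem of \citet{SC}. The margins by which their optimal partitions win can be extremely small, and we do not claim that a simpler partition would lose much in practice. We have also not computed $\tau$. It would be interesting to know the largest possible value of $\sum_{m\in S(F)}1/m$ for log-concave $F$, and whether this sum is bounded over all populations of finite variance.

\end{document}
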